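\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{pf}{\par\noindent\emph{Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{$\theenumi.$}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\ii}{\pmb{i}}
\newcommand{\hs}{\mathfrak H}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fd}{\mathfrak d}
\newcommand{\ft}{\mathfrak t}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\ad}{ad}
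\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Tr}{Tr}

\title{When Irreducible Multi-Level Quantum Systems Commute in Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when two open multi-level quantum systems can be interchanged in a cascade. The systems are assumed to be irreducible, with identity scattering matrix and traceless coupling operators. Suppose that there is one boson field, both systems are nontrivial, and one of the coupling operators is not normal. Then the order is immaterial if and only if a repetition of one system is equivalent to a repetition of the other, or both are representations of the Yangian of $\mathfrak{sl}_2$ with common coupling and drive. For any number of fields, and without the assumption on normality, a necessary and sufficient condition is given in terms of a splitting into pairs of four types. No symmetry and no spectral parameter are assumed: the Yangian is derived from a single exchange.
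\end{abstract}

\section{Introduction}\label{sec:intro}

Coherent quantum controllers are assembled from components, and the simplest way to join two components is to feed the output field of one into the other. For passive linear components with one field, the order of this connection has no effect on the input-output behavior, because scalar transfer functions commute. Multi-level systems saturate, and for them the order usually matters. There are surprising exceptions. Two atoms with equal decay rates and arbitrary detunings can be interchanged, and no input, however intense or nonclassical, reveals the change. A network theory for multi-level systems should explain such identities and find all of them.

Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James studied which bilinear quantum stochastic differential equations (QSDEs) describe a single $n$-level system \cite{DMPUJ12,DMPUJ13}. The internal structure of these models is analyzed further in \cite{GZP26}. Cascades were introduced in \cite{Gardiner93,Carmichael93}, and in the linear case they realize generic transfer functions from one-mode components \cite{NGP16}. Gough and James \cite{GJ09} asked what happens when two components are swapped. They showed that a swap can be compensated by modifying one component, in general with operators belonging to the other. The identity for two atoms reflects the Bethe ansatz solvability of the chiral Dicke model \cite{RY84}, and Drinfeld's $R$-matrices for Yangians \cite{Drinfeld85} give further identities of this kind. These are sufficient conditions. To our knowledge, no converse was available.

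The main contribution of this paper is such a converse, with no bound on the numbers of levels or fields. It applies to irreducible systems of the class used in \cite{DMPUJ12}, namely with identity scattering and traceless couplings. A commuting pair splits into mutually non-interacting pairs. Each of these is non-interacting, or consists of representations of one Yangian, or has a common power, or is unital with algebraically dependent characters (Theorem~\ref{th:main}). For nontrivial systems with one field and a non-normal coupling, only common powers and spin chains remain (Theorem~\ref{th:one}). In particular, an irreducible system that commutes with one decaying two-level atom is necessarily similar to a chain of spins.

The statement parallels Ritt's theorem on commuting rational functions \cite{Ritt23}, and the theorems of Burchnall and Chaundy \cite{BC23} and Bergman \cite{Bergman69} on differential operators and free algebras. Several ideas in the proof are borrowed. It is well known that the defining relations of a Yangian are dictated by its coproduct \cite{Drinfeld85,CP94}. Lemma~\ref{le:rigid} follows the leading term method for centralizers \cite{Amitsur58}, and Lemma~\ref{le:onto} adapts the use of Heisenberg subalgebras in Kac--Moody theory \cite{Kac90}.

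Section~\ref{sec:systems} recalls multi-level systems and their cascades. Section~\ref{sec:prelim} attaches a Lie algebra and a bialgebra to a pair of systems and establishes their properties. The classification is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes.

\section{Cascades of Open Multi-Level Quantum Systems}\label{sec:systems}

An $n$-level system with Hilbert space $\hs=\C^n$, coupled to $n_w$ boson fields with identity scattering, evolves by the unitary solution of \cite{HP84}
\begin{align*}
dU&=\Big(\sum_{j=1}^{n_w}(L_j\,dW_j^*-L_j^*\,dW_j)+K\,dt\Big)U,\\
K&=-\ii H-\frac12\sum_jL_j^*L_j,\qquad U(0)=I.
\end{align*}
As in \cite{DMPUJ12}, the Hamiltonian $H$ and the coupling operators $L_j$ are linear combinations of the generators of $SU(n)$, that is, they are traceless. Throughout, a \emph{system} is such a pair $G=(L,H)$. The case $n=1$ is allowed and is called \emph{trivial}. With $\tau$ denoting the normalized trace, the \emph{input-output map} from the maximally mixed state sends a bounded operator $Y$ of the fields on $[0,t]$ to
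\begin{equation}\label{eq:io}
(\tau\otimes\id)\big(U(t)^*(I\otimes Y)U(t)\big).
\end{equation}

An \emph{intertwiner} between two systems is a linear map that intertwines their operators $L_j$, $L_j^*$ and $H$. Systems are \emph{equivalent}, written $G\cong G'$, if there is a unitary intertwiner. A system is \emph{irreducible} if its only self-intertwiners are scalars. This holds, for example, when its master equation has a unique stationary state. A system is \emph{unital} if $\sum_j[L_j,L_j^*]=0$. This says that the constant term $A_0$ of the bilinear QSDE in \cite{DMPUJ12} vanishes. For one field it says that $L$ is normal.

Write $L_j=l_j-\ii k_j$ with $k_j,l_j$ skew-Hermitian. The \emph{cascade} $GG'$, in which the output of $G$ drives $G'$, is the system on $\hs\otimes\hs'$ with couplings $L_j\otimes I+I\otimes L_j'$ and Hamiltonian
\begin{equation}\label{eq:cascade}
H\otimes I+I\otimes H'+\sum_j(k_j\otimes l_j'-l_j\otimes k_j').
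\end{equation}
This is the series product $G'\triangleleft G$ of \cite{GJ09}, since the last sum equals $\mathrm{Im}\sum_jL_j\otimes L_j'^*$. If this sum vanishes, $G$ and $G'$ are called \emph{non-interacting}, and the flip of tensor factors gives $GG'\cong G'G$.

Cascades are tensor products of representations. A \emph{connected $*$-bialgebra} is a $*$-bialgebra $\cC$ with an exhaustive $*$-invariant filtration $\C1=\cC_0\subset\cC_1\subset\cdots$ such that $\Delta\cC_d\subset\sum_i\cC_i\otimes\cC_{d-i}$. For $h\in\cC_d$, $d\ge1$, one then has
\begin{equation}\label{eq:reduced}
\Delta h-h\otimes1-1\otimes h\in\cC_{d-1}\otimes\cC_{d-1}.
\end{equation}
The element $h$ is \emph{primitive} if this difference is zero. Linear functionals on $\cC$ are multiplied by $\theta\theta'=(\theta\otimes\theta')\Delta$. The \emph{character} $\chi$ of an $n$-dimensional representation is its trace. Characters multiply under tensor products and determine $*$-representations up to unitary equivalence. Since $(\chi-n)^{d+1}$ vanishes on $\cC_d$, the functional $f(\chi)$ is defined for every formal power series $f$ centered at $n$.

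Let $\cF$ be the free $*$-algebra on skew-adjoint letters $k_j,l_j$ of degree one and a self-adjoint letter $H$ of degree two. Declare $k_j,l_j$ primitive and set
\[
\Delta H=H\otimes1+1\otimes H+\sum_jk_j\wedge l_j,
\]
where $k\wedge l=k\otimes l-l\otimes k$. Then $\cF$ is a connected $*$-bialgebra, each system is a $*$-representation of $\cF$, and \eqref{eq:cascade} gives $\chi_{GG'}=\chi_G\chi_{G'}$.

The objective is to find all irreducible $G_1,G_2$ for which $G_1G_2\cong G_2G_1$.

\section{Notation and Preliminary Results}\label{sec:prelim}

Fix irreducible systems $G_1,G_2$ on $\hs_1,\hs_2$. They need not commute in this section. A \emph{word} is a cascade of finitely many copies of them. A family of operators, one on each word, is \emph{natural} if it commutes with all intertwiners between words. Adjoints of intertwiners are intertwiners, so the natural families form a $*$-algebra.

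A pair $h=(h_1,h_2)$ of operators on $\hs_1,\hs_2$ defines the family $\sum_ih^{(i)}$, summed over the positions in a word. Let
\[
\fp\subset\mathfrak{su}(\hs_1)\oplus\mathfrak{su}(\hs_2)
\]
consist of the pairs whose family is natural. It is a compact Lie algebra containing the pairs $k_j$ and $l_j$. Fix an invariant inner product $\langle\cdot,\cdot\rangle$ on $\fp$, extended bilinearly to complexifications and tensor products. Put
\[
r=\sum_jk_j\wedge l_j\in\Lambda^2\fp,
\]
and let $M$ be the $\fp$-submodule of $\Lambda^2\fp$ generated by $r$.

Let $\fn=\bigoplus_{j\ge1}\fn_j$ be the free complex Lie algebra on a copy $\fn_1=\{T(m):m\in M_\C\}$ of $M_\C$. Let $\fd=\fp_\C\ltimes\fn$, with $\fd_0=\fp_\C$ and $\fd_j=\fn_j$ for $j\ge1$. Its enveloping algebra $\cY=U(\fd)=U(\fn)U(\fp_\C)$ is graded by the number of letters $T$, called the \emph{order}. For $x\in\fp$ and $m\in M$, let $x$ be skew-adjoint and primitive, and let $T(m)$ be self-adjoint with
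\begin{equation}\label{eq:DT}
\Delta T(m)=T(m)\otimes1+1\otimes T(m)+m.
\end{equation}
This respects the relations $[x,T(m)]=T(x\cdot m)$. It makes $\cY$ a connected $*$-bialgebra, with $x$ in filtration degree one and $T(m)$ in degree two.

\begin{lemma}\label{le:normal}
The Lie algebra $\fp$ is semisimple, and its actions on $\hs_1,\hs_2$ extend to $*$-representations of $\cY$ with the following properties.
\begin{enumerate}
\item For some $x_0\in\fp$, $H=\ii x_0+T(r)$ in both systems.
\item Every element of $\cY$ acts on words by a natural family.
\item Let $N\subset\cY$ be a finite-dimensional $\fp$-module of primitive elements. If no irreducible constituent of $N$ is trivial or occurs in $\fp_\C$, then $N$ acts as zero on $\hs_1$ and $\hs_2$.
\end{enumerate}
\end{lemma}

\begin{pf}
Consider the real space of all $(h,m)$, with $h$ a pair of traceless Hermitian operators and $m\in\Lambda^2\fp$, for which
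\[
\sum_ih^{(i)}+\sum_{i<j}m^{(ij)}
\]
is natural. Here $m^{(ij)}$ is $m$ acting at positions $i$ and $j$. This space is an orthogonal $\fp$-module, and it contains $(H,r)$ by \eqref{eq:cascade}. The projection $(h,m)\mapsto m$ has kernel $\ii\fp$, and its image contains $M$. Choose an equivariant section $m\mapsto(T(m),m)$ over $M$. This defines the representations and gives $i$ and $ii$.

A central element of $\fp$ acts trivially on $M$. It therefore commutes with $k_j$, $l_j$, $x_0$ and $T(r)$. By irreducibility it is scalar on each $\hs_i$, and being traceless it is zero. Hence $\fp$ is semisimple.

For $iii$, the trace on $\hs_i$ is an invariant functional on $N$, so it vanishes. A primitive element acts on words as a sum over positions. By $ii$, the action thus defines an equivariant map $N\to\fp_\C$, which must be zero.
\end{pf}

Let $\fp_a$ be the simple ideals of $\fp$, with Casimir tensors $\Omega_a$, and define $\br(x\otimes y)=[x,y]$. Then
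\begin{equation}\label{eq:wedge}
\Lambda^2\fp=\bigoplus_a(E_a\oplus X_a)\oplus\bigoplus_{a<b}\fp_a\wedge\fp_b,
\end{equation}
where $E_a=\{\frac12[y\otimes1,\Omega_a]:y\in\fp_a\}\cong\fp_a$ and $X_a$ is the kernel of $\br$ on $\Lambda^2\fp_a$. The module $X_a$ is zero for $\mathfrak{su}(2)$. Otherwise it is irreducible over $\R$, and its complexification has no trivial or adjoint constituent \cite{Kostant65,Wolf68}. So the nonzero summands in \eqref{eq:wedge} are irreducible, nontrivial and pairwise inequivalent. It follows that $M$ is a sum of some of them and has no nonzero invariant functional.

Join $a$ and $b$ by an edge if $\fp_a\wedge\fp_b\subset M$, and call the connected components of this graph \emph{blocks}. A block $\kappa$ has an ideal $\fp^\kappa$, a module $M^\kappa=M\cap\Lambda^2\fp^\kappa$, and a sub-bialgebra $\cY^\kappa$ generated by $\fp^\kappa$ and $T(M^\kappa)$. One has $M=\bigoplus_\kappa M^\kappa$.

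\begin{lemma}\label{le:split}
For $i=1,2$ one has $\hs_i=\bigotimes_\kappa\hs_i^\kappa$, where $\cY^\kappa$ acts irreducibly on $\hs_i^\kappa$ and only on that factor. The components $k_j^\kappa$, $l_j^\kappa$ and $\ii x_0^\kappa+T(r^\kappa)$ define an irreducible system $G_i^\kappa$ on $\hs_i^\kappa$. Systems from different blocks are non-interacting, and $G_i$ is the cascade of the $G_i^\kappa$.
\end{lemma}

\begin{pf}
Let $m\in M^\kappa$ and $m'\in M^{\kappa'}$ with $\kappa\ne\kappa'$. By \eqref{eq:DT}, $[T(m),T(m')]$ is primitive. These elements span a quotient of $M_\C^\kappa\otimes M_\C^{\kappa'}$, and both $\fp^\kappa$ and $\fp^{\kappa'}$ act nontrivially on each of its constituents. By Lemma~\ref{le:normal} they act as zero.

The images of the $\cY^\kappa$ are therefore commuting $*$-algebras that generate all operators on $\hs_i$. This gives the tensor decomposition. Since $r\in M$ has no component joining two blocks, the cross terms in \eqref{eq:cascade} vanish. A self-intertwiner of $G_i^\kappa$ gives one of $G_i$, so $G_i^\kappa$ is irreducible.
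\end{pf}

The components in Lemma~\ref{le:split} define a bialgebra map $\cF\to\cY^\kappa$. Hence an identity between characters of $\cY^\kappa$ implies the same identity between the characters of the systems.

There are three kinds of blocks. Either $M^\kappa=0$, or the block has one vertex $a$ and $M^\kappa=E_a$, or else the block is called \emph{rigid}. A rigid block thus has several vertices, or has one vertex with $0\neq X_a\subset M$.

For a block of the second kind put $\fg=(\fp_a)_\C$ and $J(y)=T(\frac12[y\otimes1,\Omega_a])$. Then \eqref{eq:DT} becomes
\begin{equation}\label{eq:DJ}
\Delta J(y)=J(y)\otimes1+1\otimes J(y)+\tfrac12[y\otimes1,\Omega_a],
\end{equation}
which is the coproduct of the \emph{Yangian} $Y(\fg)$. The following facts will be used; see \cite{Drinfeld85}, \cite[Ch.~12]{CP94} and \cite{GRW19}.

\begin{itemize}
\item[(Y1)] $Y(\fg)$ is the quotient bialgebra of $\cY^\kappa$ by the ideal generated by a finite-dimensional $\fg$-module $N$. Each element of $N$ is an element of $\fn_d$ plus terms of lower order. Here $d=3$ for $\fg=\mathfrak{sl}_2$, and $d=2$ otherwise.
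\item[(Y2)] The graded algebra of $Y(\fg)$ for the order filtration is $U(\fg[t])$, with $J(y)$ corresponding to $yt$.
\item[(Y3)] Characters of finite-dimensional irreducible $Y(\fg)$-modules commute. Indeed, the $R$-matrix intertwines the two tensor products after a generic shift $J(y)\mapsto J(y)+sy$ in one factor, and traces are polynomial in $s$.
\end{itemize}

\begin{lemma}\label{le:yangian}
For a block of the second kind, the actions of $\cY^\kappa$ on $\hs_1^\kappa$ and $\hs_2^\kappa$ factor through $Y(\fg)$.
\end{lemma}

\begin{pf}
Within the block, $\fn_j\to\fg t^j$ is bijective for $j<d$. By (Y2), the part of $\cY^\kappa$ of order less than $d$ injects into $Y(\fg)$. For $p\in N$, the element $\Delta p-p\otimes1-1\otimes p$ has total order less than $d$, because the leading term of $p$ lies in $\fn_d$. It vanishes in $Y(\fg)\otimes Y(\fg)$, so it is zero. Thus $N$ consists of primitive elements.

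Taking leading terms embeds $N$ in the kernel of $\fn_d\to\fg t^d$. This kernel is $(X_a)_\C$ if $\fg\ne\mathfrak{sl}_2$, and the five-dimensional irreducible module if $\fg=\mathfrak{sl}_2$. Lemma~\ref{le:normal} now shows that $N$ acts as zero.
\end{pf}

For the next three lemmas, fix a rigid block and drop the superscript $\kappa$. Let $\ft=\bigoplus_a\ft_a$ be a Cartan subalgebra of $\fp$, so that $\dim\ft\ge2$. If the block has one vertex, put $M_0=\Lambda^2\ft$. Otherwise let $M_0$ be the sum of $\ft_a\wedge\ft_b$ over the edges. In both cases $M_0\subset M$. For $\xi,\eta\in\ft_\C$, with all components $\xi^a$ nonzero,
\begin{equation}\label{eq:parallel}
\langle m,\xi\otimes\eta\rangle=0\ \text{ for all } m\in M_0\quad\Longrightarrow\quad\eta\in\C\xi.
\end{equation}
For one vertex this is immediate. For several vertices, each edge gives $\xi^a\otimes\eta^b=\eta^a\otimes\xi^b$, and the graph is connected.

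For $m=\sum m'\otimes m''$ and $\xi\in\fp_\C$, write $m\xi=\sum m'\langle m'',\xi\rangle$. Let $\partial_\xi:U(\fn)\to\cY$ be the derivation with $\partial_\xi T(m)=m\xi$. It maps $\fn_{j+1}$ into $\fd_j$.

\begin{lemma}\label{le:onto}
There is $\xi\in\ft$ such that $\partial_\xi\fn_{j+1}=\fn_j$ for all $j\ge1$.
\end{lemma}

\begin{pf}
Choose $\xi\in\ft$ with all components nonzero and not proportional to any nonzero element $\mu$ of the root lattice. By \eqref{eq:parallel}, for each such $\mu$ the equation $\mu(\omega\xi)=0$ defines a proper subspace of $\omega\in M_0$. Choose $\omega$ outside these countably many subspaces. Put $z=\omega\xi\in\ft$, $\partial=\partial_\xi$ and $\sigma=\ad T(\omega)$. Both maps preserve $\ft$-weights. On the weight space $\fn_j^\mu$,
\begin{equation}\label{eq:heis}
\partial\sigma=\sigma\partial+\mu(z).
\end{equation}
For a root vector $e_\beta$ one has $\omega e_\beta=0$. Hence $(e_\beta\cdot\omega)\xi=[e_\beta,z]$, which gives
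\begin{equation}\label{eq:base}
\partial\sigma e_\beta=\beta(z)e_\beta.
\end{equation}
The nonzero eigenvalues of $\sigma\partial$ on $\fd_j^\mu$ are eigenvalues of $\partial\sigma$ on $\fd_{j-1}^\mu$. For $\mu\ne0$, induction from \eqref{eq:base} using \eqref{eq:heis} shows that the eigenvalues of $\partial\sigma$ on $\fd_j^\mu$ are positive integer multiples of $\mu(z)$. So $\partial\sigma$ is invertible on every nonzero weight space.

Suppose the lemma fails for this $\xi$, and take the least $j$ at which it does. Let $w\ne0$ be a functional on $\fn_j$ that vanishes on $\partial\fn_{j+1}$. By the preceding paragraph, $w$ vanishes on all nonzero weights. It also vanishes on $\sigma\fd_{j-1}^0$. For $j=1$ this space is zero, and for $j\ge2$ it equals $\sigma\partial\fn_j^0=\partial\sigma\fn_j^0$.

For a root $\beta$ and $u\in\fn_j^{-\beta}$, it follows that
\begin{align*}
w([e_\beta,\sigma\partial u])&=-w([\sigma e_\beta,\partial u])\\
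&=w([\partial\sigma e_\beta,u])=\beta(z)\,w([e_\beta,u]).
\end{align*}
By \eqref{eq:heis} with $\mu=-\beta$, this says that $w([e_\beta,\partial\sigma u])=0$. Since $\partial\sigma$ is invertible on $\fn_j^{-\beta}$, the functional $w$ is $\fp$-invariant.

For $j=1$ this is impossible, as $M$ has no invariant functional. For $j\ge2$, invariance gives
\[
0=w(\partial[T(m),u])=w([T(m),\partial u]),\qquad u\in\fn_j.
\]
Here $\partial\fn_j=\fn_{j-1}$ and $[\fn_1,\fn_{j-1}]=\fn_j$. Thus $w=0$, a contradiction.
\end{pf}

The next lemma reduces identities between cascades to identities between characters of a compact Lie algebra.

\begin{lemma}\label{le:rigid}
Let $\chi$ be the character of a finite-dimensional $*$-representation of $\cY$ on which $\fp$ acts faithfully. If a functional $\theta$ satisfies $\theta\chi=\chi\theta$ and vanishes on $U(\fp_\C)$, then $\theta=0$.
\end{lemma}

\begin{pf}
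Treat $e^y$ as a formal power series in $y\in\fp$. Its coefficients span $U(\fp_\C)$, and $\Delta e^y=e^y\otimes e^y$. Let $\K$ be the fraction field of $\C[[y]]$, and define $\xi(y)$ by $\langle x,\xi(y)\rangle=\chi(xe^y)$. This series has zero constant term, and its linear term is invertible by faithfulness. So no nonzero polynomial vanishes at $\xi(y)$. Surjectivity in Lemma~\ref{le:onto} is the nonvanishing of a minor that is polynomial in $\xi$. Hence $\partial=\partial_{\xi(y)}$ maps $\fn_{j+1}\otimes\K$ onto $\fn_j\otimes\K$ for all $j\ge1$.

Suppose $\theta\ne0$, and let $d\ge1$ be the least order on which it is nonzero. Take $h=T(m_1)\cdots T(m_{d+1})$ and expand $(\theta\chi-\chi\theta)(he^y)$ by \eqref{eq:DT}. Reversing the two tensor factors only changes the sign of each term $m_i$. The terms containing no $m_i$ therefore cancel. In the others, $\theta$ vanishes unless exactly one $m_i$ occurs and all $d$ remaining letters $T$ are passed to $\theta$. The result is
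\begin{equation}\label{eq:leading}
0=(\theta\chi-\chi\theta)(he^y)=2\,\theta\big((\partial h)e^y\big).
\end{equation}
By linearity, \eqref{eq:leading} holds for all $h\in U(\fn)$ of order $d+1$.

Let $s\ge1$ be least such that
\[
F(w_1\otimes\cdots\otimes w_s)=\theta(w_1\cdots w_se^y)
\]
is nonzero for some homogeneous $w_i\in\fn$ of total order $d$. Apply \eqref{eq:leading} to a product $w_1\cdots w_s$ of total order $d+1$. If $w_i$ has order one, then $\partial w_i\in\fp\otimes\K$. Moving it to the right leaves products of $s-1$ elements of $\fn$ followed by elements of $U(\fp_\C)$, so this term vanishes by minimality of $s$.

Let $D$ be the map on $\fn\otimes\K$ that is zero in order one and equals $\partial$ in higher orders. Let $D_i$ be $D$ acting on the $i$-th tensor factor. It has been shown that
\[
F\circ(D_1+\cdots+D_s)=0
\]
in order $d+1$. The map $D_1$ has a right inverse $S$ that acts on the first factor and raises the order by one. The map $D'=D_2+\cdots+D_s$ is locally nilpotent and commutes with $S$. Hence $\sum_{j\ge0}(-1)^jS^{j+1}D'^j$ is a right inverse of $D_1+D'$. This forces $F=0$, a contradiction.
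\end{pf}

A cascade of irreducible systems may be reducible, so some control of its summands is needed. Put $c=\br(r)$, so that $\ii c=\sum_j[L_j,L_j^*]$. For a finite-dimensional $*$-representation $V$ of $\cY$, define $\nu(V)=-\tau_V(c^2)\ge0$.

\begin{lemma}\label{le:nu}
Let $V,V'$ be finite-dimensional irreducible $*$-representations of $\cY$. Every nonzero summand of $V\otimes V'$ has $\nu=\nu(V)+\nu(V')$.
\end{lemma}

\begin{pf}
Let $Z$ be the orthogonal projection onto the summand. Define
\[
Z_1=(\id\otimes\tau)Z,\qquad u(y)=(\id\otimes\tau)\big(Z(1\otimes y)\big).
\]
Since $Z$ commutes with $\Delta\fp$, one has $[x,Z_1]=0$ and $[x,u(y)]=u([x,y])$ for $x,y\in\fp$. The partial trace of $[\Delta T(m),Z]=0$ then gives
\begin{equation}\label{eq:partial}
[Z_1,T(m)]=u(\br m).
\end{equation}

Suppose $E_a\subset M$, and let $x_i$ be an orthonormal basis of $\fp_a$. Put $m_i=\sum_jx_j\otimes[x_i,x_j]\in E_a$, $T_i=T(m_i)$ and $u_i=u(x_i)$. With $\sum_j(\ad x_j)^2=-\lambda<0$ on $\fp_a$, one has $\br m_i=\lambda x_i$. Hence $[Z_1,T_i]=\lambda u_i$. Also $[x_i,T_i]=0$ by equivariance. Therefore
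\[
\sum_i[Z_1\otimes x_i,\Delta T_i]=\lambda\sum_i(u_i-Z_1x_i)\otimes x_i.
\]
Multiply by $Z$ and take the trace. The left side gives zero, so
\[
\sum_i\tau(u_i^2)=\sum_i\tau(u_iZ_1x_i)=\frac1\lambda\sum_i\tau([Z_1,T_i]Z_1x_i).
\]
The last sum vanishes because $Z_1$ commutes with $Z_1x_i$. Each $u_i$ is skew-Hermitian, so $u_i=0$.

Thus $u$ vanishes on $\br M$, and in particular $u(c)=0$. By \eqref{eq:partial} and irreducibility, $Z_1$ is the scalar $\tau(Z)$. Exchanging the factors and replacing $T$ by $-T$ gives the same for the other partial trace. Consequently
\[
\tau\big(Z(c\otimes1+1\otimes c)^2\big)=\tau(Z)\big(\tau_V(c^2)+\tau_{V'}(c^2)\big),
\]
which is the claim.
\end{pf}

The last lemma is a substitute for the Cartan component of a tensor product.

\begin{lemma}\label{le:one}
Let $V$ be a finite-dimensional irreducible $*$-representation of a connected $*$-bialgebra $\cC$. Every $V^{\otimes p}$ has an irreducible summand of multiplicity one.
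\end{lemma}

\begin{pf}
It suffices to find a rank one projection in the image of $\cC$ on $V^{\otimes p}$. Use induction on $\dim V$, over all $\cC$. The case $\dim V=1$ is clear. Otherwise take the least $d$ for which some self-adjoint $h\in\cC_d$ is not scalar on $V$. By \eqref{eq:reduced}, $h$ acts on $V^{\otimes p}$ as $\sum_ih^{(i)}$ plus a scalar. If $V_0\ne V$ is its top eigenspace in $V$, then $V_0^{\otimes p}$ is its top eigenspace in $V^{\otimes p}$. So the projection $P_p$ onto $V_0^{\otimes p}$ lies in the image of $\cC$.

Let $\cC'$ be the space of families $(P_pbP_p)_{p\ge0}$ with $b\in\cC$. An element $b\in\cC_e$ acts as a sum of terms involving at most $e$ positions each. Its eigencomponents under $\ad h$ thus have eigenvalues in a finite set independent of $p$. Applying a polynomial in $\ad h$ to $b$ gives $b_0\in\cC$ with $b_0P_p=P_pbP_p$ for all $p$. Then
\[
(P_pb'P_p)(P_pbP_p)=P_pb'b_0P_p,
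\]
so $\cC'$ is a $*$-algebra.

The tensor product $\cC'\otimes\cC'$ embeds in the families of operators on $V_0^{\otimes p}\otimes V_0^{\otimes q}$. Under this embedding, $\Delta b$ becomes the family $P_{p+q}bP_{p+q}$. Hence the coproduct descends to a $*$-homomorphism on $\cC'$. The filtration descends as well. Thus $\cC'$ is a connected $*$-bialgebra acting irreducibly on $V_0$. By induction, its image on $V_0^{\otimes p}$ contains a rank one projection. This projection has the form $P_pbP_p$, so it lies in the image of $\cC$.
\end{pf}

\section{Commutation in Cascade}\label{sec:main}

This section contains the main results. The property to be characterized is defined first, and is shown to be one that can be tested from outside.

\begin{definition}
Systems $G_1,G_2$ \emph{commute} if $G_1G_2\cong G_2G_1$. They have a \emph{common power} if $G_1^p\cong G_2^q$ for some integers $p,q\ge1$.
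\end{definition}

\begin{proposition}\label{pr:io}
Fix $t>0$. Irreducible systems $G_1,G_2$ commute if and only if $G_1G_2$ and $G_2G_1$ have the same input-output map \eqref{eq:io}.
\end{proposition}

\begin{pf}
Necessity is clear. For sufficiency, let $L,H,K$ refer to the direct sum of the two cascades. Let $\cA$ be the smallest unital algebra containing all $L_j,L_j^*$ and invariant under $\ad K$, or equivalently under $\ad H$. It is a $*$-algebra.

Up to a nonzero scalar, the matrix element of $U(t)$ between exponential vectors with test functions $f,g$ is the solution of
\[
\dot\Phi=\Big(K+\sum_j(\bar f_jL_j-g_jL_j^*)\Big)\Phi,\qquad\Phi(0)=I.
\]
By the Dyson expansion and analyticity in its time variables, the matrices $\Phi(t)$ span $e^{tK}\cA=e^{-\ii tH}\cA$. The products $\Phi(t)^*\Phi'(t)$ of two such matrices therefore span $\cA$. Taking $Y$ of rank one in \eqref{eq:io} shows that the traces over the two cascades agree on these products, and hence on $\cA$.

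It remains to show that $H\in\cA$. Derivations of $\cA$ are inner, so $H=H_0+H'$, where $H_0=H_0^*\in\cA$ is traceless in every simple summand of $\cA$ and $H'$ commutes with $\cA$. An eigenspace of $H'$ in either cascade is invariant under $L_j,L_j^*$ and $H$. By Lemma~\ref{le:normal} it is a $\cY$-module. Since $\fp$ and $M$ have no invariant functionals, $H=\ii x_0+T(r)$ is traceless on it. The same is true of $H_0$, so $H'=0$. The two cascades thus have the same character.
\end{pf}

\begin{definition}
Systems $G_1,G_2$ form a \emph{Yangian pair} if the following data exist. There is a compact simple Lie algebra $\fg$, with Casimir tensor $\Omega$, and there are $k_j,l_j,x,y\in\fg$ with
\begin{equation}\label{eq:ycond}
\sum_jk_j\wedge l_j=\tfrac12[y\otimes1,\Omega].
\end{equation}
Both Hilbert spaces are $Y(\fg_\C)$-modules on which $\fg$ acts by skew-Hermitian operators, and in both systems
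\[
L_j=l_j-\ii k_j,\qquad H=\ii x+J(y).
\]
\end{definition}

\begin{theorem}\label{th:main}
Let $G_1,G_2$ be irreducible systems with identity scattering and traceless couplings to the same $n_w$ fields. They commute if and only if they can be written as cascades
\[
G_i\cong\prod_{\kappa}G_i^\kappa,\qquad i=1,2,
\]
of irreducible, possibly trivial, systems such that factors with different indices $\kappa$ are non-interacting, whichever cascades they belong to, and each pair $G_1^\kappa,G_2^\kappa$ satisfies one of the following.
\begin{enumerate}
\item The two systems are non-interacting.
\item They form a Yangian pair.
\item They have a common power.
\item Both are unital, and their characters satisfy $\chi_2=f(\chi_1)$ for an algebraic power series $f$.
\end{enumerate}
\end{theorem}

\begin{pf}
For sufficiency, non-interacting factors can be moved past one another, so it is enough that each pair commutes. This is clear in cases $i$ and $iv$. In case $ii$, equations \eqref{eq:DJ} and \eqref{eq:ycond} give a bialgebra map $\cF\to Y(\fg_\C)$, and (Y3) applies. In case $iii$, let $n_1,n_2$ be the dimensions. The binomial series gives
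\[
\chi_2/n_2=\big((\chi_2/n_2)^q\big)^{1/q}=\big((\chi_1/n_1)^p\big)^{1/q},
\]
which commutes with $\chi_1$.

Conversely, suppose that $G_1,G_2$ commute, and take the factorization of Lemma~\ref{le:split}. By Lemma~\ref{le:normal}, the equivalence $G_1G_2\cong G_2G_1$ intertwines $\cY$. So for each block the characters $\chi_1,\chi_2$ of $\cY^\kappa$ on $\hs_1^\kappa,\hs_2^\kappa$ commute. A block with $M^\kappa=0$ gives case $i$, and a block of the second kind gives case $ii$ by Lemma~\ref{le:yangian}. Consider now a rigid block, and drop the superscript $\kappa$.

For $y\in\ft$ put $\varphi_i(y)=\chi_i(e^y)$, with gradient $\xi_i(y)\in\ft_\C$. Evaluating $\chi_1\chi_2-\chi_2\chi_1$ on $T(m)e^y$ gives
\begin{equation}\label{eq:first}
\langle m,\xi_1(y)\otimes\xi_2(y)\rangle=0,\qquad m\in M_0.
\end{equation}
The analytic function $\xi_i^a$ vanishes identically exactly when $\fp_a$ acts trivially on $\hs_i$. This cannot happen for both values of $i$. Along an edge, \eqref{eq:first} reads $\xi_1^a\otimes\xi_2^b=\xi_2^a\otimes\xi_1^b$. Thus $\xi_1^a\not\equiv0$ implies $\xi_1^b\not\equiv0$, and likewise for $\xi_2$. By connectedness, $\fp$ acts on each $\hs_i$ either faithfully or trivially.

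If one action is trivial, then $T(M)$ also acts as zero there, that system is trivial, and case $i$ holds. Assume from now on that both actions are faithful. Then \eqref{eq:parallel} and \eqref{eq:first} give
\begin{equation}\label{eq:jac}
d\varphi_1\wedge d\varphi_2=0.
\end{equation}

The series $\varphi_1-\varphi_1(0)$ begins with a definite quadratic form $Q$. Suppose that a series $\psi$ satisfies $d\varphi_1\wedge d\psi=0$. Its lowest homogeneous term is then constant on the level sets of $Q$, which are connected since $\dim\ft\ge2$. That term is therefore a multiple of a power of $Q$. Subtracting such terms one after another gives $\varphi_2=f(\varphi_1)$ for a formal power series $f$.

The functional $\theta=\chi_2-f(\chi_1)$ commutes with $\chi_1$. The series $\theta(e^y)$ is invariant under the adjoint action and vanishes on $\ft$, so $\theta$ vanishes on $U(\fp_\C)$. Lemma~\ref{le:rigid} yields
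\[
\chi_2=f(\chi_1).
\]
Moreover, $\varphi_1$ and $\varphi_2$ are Laurent polynomials on a maximal torus. By \eqref{eq:jac} and the Jacobian criterion, $R(\varphi_1,\varphi_2)=0$ for some nonzero polynomial $R$. Hence $f$ is algebraic and $R(\chi_1,\chi_2)=0$. If $c=0$, both systems are unital, and this is case $iv$.

If $c\ne0$, then $\nu_i=\nu(\hs_i)>0$ for $i=1,2$ by faithfulness. By Lemma~\ref{le:nu}, every irreducible summand of $\hs_1^{\otimes i}\otimes\hs_2^{\otimes j}$ has $\nu=i\nu_1+j\nu_2$. Irreducible characters are linearly independent, so $R$ may be taken homogeneous when its two variables have weights $\nu_1,\nu_2$. It has at least two terms. Therefore $p\nu_1=q\nu_2$ for coprime integers $p,q\ge1$, and $R(s,t)$ is a monomial times a product of factors $s^p-\gamma t^q$.

Laurent polynomials form a domain, so $\varphi_1^p=\gamma\varphi_2^q$ for one of these $\gamma$. Evaluation at zero shows that $\gamma>0$. Lemma~\ref{le:rigid} gives $\chi_1^p=\gamma\chi_2^q$. By Lemma~\ref{le:one}, applied to both sides, $\gamma$ and $1/\gamma$ are integers. Thus $\gamma=1$ and case $iii$ holds.
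\end{pf}

For one field the Yangian pairs can be written down. Fix $\ell\in\C^3$ and $b\in\R^3$, and put $v=\mathrm{Re}\,\ell\times\mathrm{Im}\,\ell$. Let $S_1,\dots,S_N$ be spin operators of arbitrary sizes, acting on separate tensor factors. For $\delta_1,\dots,\delta_N\in\C$, set
\begin{equation}\label{eq:spin}
\begin{split}
\widetilde L&=\sum_i\ell\cdot S_i,\\
\widetilde H&=\sum_i(b+\delta_iv)\cdot S_i+\sum_{i<j}\mathrm{Im}\big((\ell\cdot S_i)(\bar\ell\cdot S_j)\big).
\end{split}
\end{equation}
A system is of \emph{spin type} $(\ell,b)$ if an invertible linear map carries $(L,L^*,H)$ to such a triple $(\widetilde L,\widetilde L^*,\widetilde H)$. For real $\delta_i$, \eqref{eq:spin} is a cascade of spins with a common coupling $\ell$, a common drive $b$ and individual detunings.

\begin{theorem}\label{th:one}
Let $G_1,G_2$ be nontrivial irreducible systems with one field, identity scattering and traceless couplings. Assume that the coupling operator of $G_1$ is not normal. Then they commute if and only if they have a common power or are of the same spin type $(\ell,b)$.
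\end{theorem}

\begin{pf}
An evaluation module of $Y(\mathfrak{sl}_2)$ is a spin representation in which $J(y)=sy$ for a constant $s\in\C$. Every finite-dimensional irreducible $Y(\mathfrak{sl}_2)$-module is a tensor product of evaluation modules \cite{CP90}. For $\mathfrak{su}(2)$ and one field, \eqref{eq:ycond} determines $y$ as a fixed nonzero multiple of $[k,l]$, which corresponds to $v$. Here $v\neq0$ because the coupling of $G_1$ is not normal. By \eqref{eq:DJ}, being of the same spin type is therefore the same as forming a Yangian pair for $\mathfrak{su}(2)$. Sufficiency follows from Theorem~\ref{th:main}.

For necessity, note first that $(k^a,l^a)\ne0$ for every simple ideal $\fp_a$. Otherwise $\fp_a$ acts trivially on $M$. A nonzero element of $\fp_a$ commuting with $x_0^a$ would then commute with $L$, $L^*$ and $H$ in both systems, contrary to irreducibility.

Since $[k,l]\ne0$, the elements $k^a,l^a$ are linearly independent for some $a$. Then $k^a\otimes l^b-l^a\otimes k^b\ne0$ for all $b\ne a$. So there is a single block, and $M\ne0$. If the block is rigid, the proof of Theorem~\ref{th:main} gives a common power, because both systems are nontrivial and $c\ne0$.

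Otherwise $\fp$ is simple, the systems form a Yangian pair, and \eqref{eq:ycond} shows that $\ad y$ has rank two. Only one pair of roots $\pm\alpha$ is then nonzero on $y$. An irreducible root system of rank at least two has a root $\beta$ that is neither orthogonal nor proportional to $\alpha$. The root $\beta$ and its reflection in $\alpha$ cannot both vanish on $y$. Hence $\fp$ has rank one, that is, $\fp\cong\mathfrak{su}(2)$.
\end{pf}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:one}, suppose that $G_1,G_2$ commute and have $n_1,n_2$ levels.
\begin{enumerate}
\item If $n_1=2$, or if $n_1^p\ne n_2^q$ for all $p,q\ge1$, then the two systems are of the same spin type.
\item If $n_1\ge3$ and the operators $k,l$ of $G_1$ generate $\mathfrak{su}(n_1)$, then $G_2\cong G_1^p$ for some $p\ge1$.
\end{enumerate}
\end{corollary}

\begin{pf}
In the rigid case $n_1^p=n_2^q$, and a Lie algebra of rank at least two acts faithfully on $\hs_1$. This proves $i$.

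In $ii$, the Lie algebra $\fp$ maps onto $\mathfrak{su}(n_1)$. So the block is rigid and $\fp\cong\mathfrak{su}(n_1)$. The character ring of $SU(n_1)$ is a polynomial ring in which $\varphi_1$ is one of the variables. Thus $\varphi_1^p=\varphi_2^q$ forces $q\mid p$ and $\varphi_2=\varphi_1^{p/q}$. Lemma~\ref{le:rigid} gives $\chi_2=\chi_1^{p/q}$.
\end{pf}

The following example shows that case $iv$ of Theorem~\ref{th:main} cannot be omitted, and that the assumption on normality in Theorem~\ref{th:one} is needed. It plays the role of the Chebyshev polynomials in Ritt's theorem.

\begin{example}
Let $k,l$ be a basis of a Cartan subalgebra of $\mathfrak{so}(5)$, and let $x\in\mathfrak{so}(5)$ have all root components nonzero. Take $G_1=(l-\ii k,\ii x)$ on $\C^5$. The vector $\sum_ie_i\otimes e_i$ is annihilated by the operators $L,L^*,H$ of $G_1^2$. Let $G_2$ be the $24$-level system on its orthogonal complement.

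The term $k\wedge l$ has weight zero. Decomposing the Hamiltonian under $\ad k$ and $\ad l$ thus shows that the algebra generated by either system contains the action of $\mathfrak{so}(5)$. So $G_1$ is irreducible. In $G_2$, the term $k\wedge l$ anticommutes with the flip and is nonzero. It therefore connects the two inequivalent $\mathfrak{so}(5)$-summands, of dimensions $10$ and $14$, and $G_2$ is irreducible too.

Since $\chi_2=\chi_1^2-1$, the systems commute. They interact, and they have no common power because $5^p\ne24^q$. They are not a Yangian pair, since applying $\br$ to \eqref{eq:ycond} would give $y=0$ and then $k\wedge l=0$. Finally, $G_1$ has prime dimension and interacts with every nontrivial irreducible system, so no other splitting is available.
\end{example}

\section{Conclusions}\label{sec:concl}

Commutation in cascade was characterized for irreducible multi-level quantum systems with identity scattering and traceless couplings. After non-interacting parts are separated, a commuting pair that interacts and is not unital either has a common power or comes from a Yangian. For one field the Yangian is that of $\mathfrak{sl}_2$, and the systems are similar to explicit chains of spins.

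Three questions were not settled. Systems with a common power were shown to be powers of a single system only in the situation of part $ii$ of the corollary. The algebraic functions that can occur for unital pairs were not listed. Operator-valued scattering and couplings with nonzero trace were not treated.

\end{document}
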